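# Arbitrarily Small Controls Can Raise the Peak Speed of a Convex Gradient System by a Fixed Factor Exactly in Dimensions $N\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence and relaxation theory of Papageorgiou and Papalini rests on a velocity estimate whose constant depends on the driving operator. We determine how far this estimate can be improved for gradient systems $-\dot x\in\partial\varphi(x)+u$ in $\mathbb R^N$. Let $G_N(\varepsilon)$ be the supremum of the speed over all convex potentials, all initial states of slope at most $1$ and all controls bounded by $\varepsilon$. Without control the speed never exceeds $1$. As $\varepsilon\downarrow0$, we show that $G_N(\varepsilon)-1$ equals $\varepsilon$ for $N=1$, is asymptotic to $(2\pi+1)\varepsilon$ for $N=2$, has exact order $1/\log^2(1/\varepsilon)$ for $N=3$, and does not tend to zero for $N\ge4$. In the last case, for one fixed potential and initial state, arbitrarily small controls multiply the speed by $e^{\lfloor N/4\rfloor/35}$ on a short time interval. An upper bound shows that this exponential growth is optimal up to the constant in the exponent.

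**Keywords:** *Maximal monotone operator, gradient system, velocity estimate, support function, Whitney arc, isoperimetric inequality*

**AMS subject classification:** 34A60, 47H05, 49N60, 52A20

## 1. Introduction

Papageorgiou and Papalini [13] prove existence and relaxation theorems for optimal control problems governed by $-\dot x\in A(x)+f(t,x,u)$, where $A$ is maximal monotone in $\mathbb R^N$. Their compactness arguments start from the estimate
$$\|\dot x(t)\|\le\|f(t,x(t),u(t))\|+\|A^0(x(t))\|,$$
in which $A^0$ is the minimal section of $A$. The last term is controlled by their hypothesis H(A): the domain of $A$ is closed and $A^0$ is bounded on its compact subsets.

They single out two classes of examples. For variational inequalities $A^0=0$, so the velocity bound does not depend on the operator. For gradient systems, where $A=\partial\varphi$ with $\varphi$ convex, the bound involves the slope of $\varphi$ on the whole reachable set.

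For gradient systems one expects much more. The speed of an uncontrolled trajectory is non-increasing, so it never exceeds the initial slope. It is natural to hope that a small control can exceed this value only slightly, whatever the potential. We show that this is true for $N\le3$ and false for $N\ge4$.

More precisely, let $G_N(\varepsilon)$ be the best bound on the speed that is valid for all convex potentials, when the initial slope is at most $1$ and the control term has norm at most $\varepsilon$. We prove the following:

- (a) $G_1(\varepsilon)=1+\varepsilon$ for $\varepsilon\le1$, and $G_2(\varepsilon)=1+(2\pi+1)\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$.
- (b) For small $\varepsilon$, the excess $G_3(\varepsilon)-1$ lies between two positive constant multiples of $1/\log^2(1/\varepsilon)$.
- (c) For $N\ge4$ and all $\varepsilon>0$, the ratio $G_N(\varepsilon)/\max\{1,\varepsilon\}$ lies between $e^{\lfloor N/4\rfloor/35}$ and $e^{3N+4}$.

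The upper bounds do not use H(A). The lower bounds persist for optimal states of problems covered by the existence and relaxation theorems of [13: Sections 3 and 4].

The classical theory gives square integrable velocities for square integrable controls, and bounded velocities for controls of bounded variation (Brezis [5]; see also Arendt and Hauer [1]). In finite dimensions, integrable controls give absolutely continuous states (Bénilan and Brezis [3]). In infinite dimensions, bounded controls can produce unbounded velocities even in linear systems (Baillon [2]). The dependence on the dimension has been studied for the length of uncontrolled trajectories [7, 10], and Sharifnassab and Golestani [15] showed that the state can be very sensitive to the primitive of the control. These results do not determine the peak speed under small controls.

Our method connects $G_N$ with critical values of support functions. The construction goes back to Whitney's function that is non-constant on an arc of critical points [16]. The corresponding geometric difference between dimensions three and four was found by Kuiper [9] for double normals of convex bodies and by Ferry [6] for distance functions. We reduce the velocity problem for an arbitrary convex potential to a question of this kind, and then prove quantitative bounds in both directions.

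## 2. Mathematical preliminaries

Let $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $A=\partial\varphi$. For $x\in D(A)$, the element of least norm of $A(x)$ is $A^0(x)$. The map $A^0$ is Borel measurable.

We use the following facts from [5: Chapter III, in particular Lemma 3.3 and Theorem 3.6]. For $x_0\in D(A)$ and $u\in L^2([0,b],\mathbb R^N)$, the problem
$$-\dot x(t)\in\partial\varphi(x(t))+u(t)\ \text{ a.e. on }[0,b],\qquad x(0)=x_0\tag{1}$$
has a unique absolutely continuous solution. The function $\varphi\circ x$ is absolutely continuous, and for almost all $t$,
$$p(t):=-\dot x(t)-u(t)\in\partial\varphi(x(t)),\qquad \frac{d}{dt}\varphi(x(t))=\langle p(t),\dot x(t)\rangle.\tag{2}$$
The Moreau–Yosida approximations $\varphi_\mu$ are convex and $C^1$, and $\|\nabla\varphi_\mu(x_0)\|\le\|A^0(x_0)\|$. The corresponding solutions of (1) converge uniformly to $x$ as $\mu\downarrow0$.

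If $\varphi$ is finite and sublinear, then $\partial\varphi$ is upper semicontinuous with compact values, and $\partial\varphi(cz)=\partial\varphi(z)$ for $c>0$. If $\varphi=\sigma(\cdot,Z)$ is the support function of a compact set $Z$, then $\partial\varphi(z)$ is the convex hull of the maximizers of $\langle\cdot,z\rangle$ on $Z$.

On a round sphere $\Sigma\subset\mathbb R^3$ of radius $R$, a set of area $a$ and perimeter $P$ satisfies $P^2\ge a(4\pi-a/R^2)$ (see [12]). Hence $P\ge\sqrt a$ if the set covers at most half of $\Sigma$. Writing $|\cdot|$ for area, we obtain from Minkowski's inequality and the coarea formula
$$\|v\|_{L^2(\Sigma)}\le\int_0^\infty|\{v>s\}|^{1/2}ds\le\|\nabla v\|_{L^1(\Sigma)}\tag{3}$$
for every Lipschitz function $v\ge0$ with $|\{v>0\}|\le\frac12|\Sigma|$.

We also need the *Hilbert ordering* [14: Chapter 2]. For $D\in\{2,3\}$ and $L\ge1$, the points of $\{0,\dots,2^L-1\}^D$ can be listed so that consecutive points are at distance $1$ and every dyadic block occupies consecutive positions. A dyadic block of side $2^j$ is a product of $D$ integer intervals of the form $[a2^j,(a+1)2^j)$ with $a$ an integer.

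Finally, every sequence of non-empty compact connected subsets of a compact metric space has a subsequence converging in the Hausdorff metric, and its limit is compact and connected. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

## 3. Velocity estimates

We study (1) under the following hypotheses, where $\varepsilon>0$.

**H($\varphi$)** The function $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $x_0\in D(\partial\varphi)$ and $\|A^0(x_0)\|\le1$.

**H(u)** The control $u:[0,b]\to\mathbb R^N$ is measurable and $\|u(t)\|\le\varepsilon$ a.e.

We define
$$G_N(\varepsilon)=\sup\big\{\|\dot x\|_{L^\infty}:\ x\text{ solves (1) with data satisfying H}(\varphi)\text{ and H(u)}\big\}.$$
This number does not depend on $b$, because $t\mapsto x(ct)/c$ solves (1) with potential $\varphi(c\,\cdot)/c$ and control $u(c\,\cdot)$. Put $M_0=\max\{1,\varepsilon\}$.

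All our upper bounds come from the next proposition. It says that a high speed forces the existence of many well separated directions.

**Proposition 1.** *Assume* H($\varphi$) *and* H(u). *For almost every $T\in(0,b)$ the following holds. If $\Lambda:=\|\dot x(T)\|-\varepsilon>M_0$, then there are a set $E$ of full measure in $(M_0,\Lambda)$ and a measurable map $M\mapsto\omega_M$ from $E$ to $S^{N-1}$ such that*
$$M'\langle\omega_M,\omega_{M'}\rangle\le M+\varepsilon\|\omega_M-\omega_{M'}\|\qquad(M,M'\in E,\ M<M').\tag{4}$$

**Proof.** Call $t$ *regular* if $x$ and $\varphi\circ x$ are differentiable at $t$, (2) holds at $t$, and $\|u(t)\|\le\varepsilon$. Fix a regular $T$ with $\Lambda>M_0$. For $t<T$ put
$$\rho(t)=\|x(t)-x(T)\|,\qquad\Phi(t)=\varphi(x(t))-\varphi(x(T)),$$
and, where $\rho(t)>0$,
$$\omega(t)=\frac{x(t)-x(T)}{\rho(t)},\qquad S(t)=\frac{\Phi(t)}{\rho(t)},\qquad q(t)=p(t)-S(t)\omega(t).$$
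At regular times, convexity gives $\Phi\le\rho\langle p,\omega\rangle$, that is,
$$\langle q,\omega\rangle\ge0.\tag{5}$$
Moreover, by (2),
$$\lim_{t\uparrow T}S(t)=\frac{\langle\dot x(T)+u(T),\dot x(T)\rangle}{\|\dot x(T)\|}\ge\Lambda .$$
Let $(t_0,T)\subset(0,T)$ be the largest interval ending at $T$ on which $\rho>0$ and $S>M_0$.

`Claim I`: *$\Phi$ is non-increasing on $[t_0,T]$, $\rho(t_0)>0$ and $S(t_0)=M_0$.*

At regular times in $(t_0,T)$, (5) gives $\|p\|\ge S>\varepsilon$. Hence $\dot\Phi=-\langle p,p+u\rangle\le0$. It follows that $\Phi(t_0)>0$, so $\rho(t_0)>0$ and $S$ is continuous at $t_0$. If $t_0>0$, maximality gives $S(t_0)=M_0$. If $t_0=0$, continuity and convexity give $M_0\le S(0)\le\|A^0(x_0)\|\le M_0$. This proves the claim.

For $M\in(M_0,\Lambda)$, let $t_M$ be the last time in $(t_0,T)$ at which $S=M$. Then $S>M$ on $(t_M,T)$, and $t_M$ increases with $M$. Since $S$ is locally absolutely continuous on $[t_0,T)$, it maps null sets to null sets. So $t_M$ is regular for all $M$ in a set $E$ of full measure. The map $\omega_M=\omega(t_M)$ is measurable.

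`Claim II`: *$\|q(t_M)\|\le\varepsilon$ for $M\in E$.*

At $t_M$ we have $\dot S\ge0$ and $\dot x=-q-S\omega-u$. By (2) and (5),
$$0\le\rho\dot S=\langle q,\dot x\rangle=-\|q\|^2-S\langle q,\omega\rangle-\langle q,u\rangle\le\|q\|(\varepsilon-\|q\|),$$
which proves the claim.

Now take $M<M'$ in $E$. Let unprimed and primed letters denote values at $t_M$ and $t_{M'}$, respectively. Claim I gives $\rho'=\Phi'/M'\le\Phi/M=\rho$. The subgradient inequality at $x(t_{M'})$ reads
$$\langle p',\rho\omega-\rho'\omega'\rangle\le\rho M-\rho'M'.$$
Together with (5), it yields
$$\langle p',\omega\rangle\le M+\frac{\rho'}{\rho}\langle q',\omega'\rangle\le M+\langle q',\omega'\rangle.$$
Substituting $p'=M'\omega'+q'$ and applying Claim II gives (4) ∎

With $\theta=\|\omega_M-\omega_{M'}\|$, inequality (4) takes the form
$$M'-M\le\tfrac12M'\theta^2+\varepsilon\theta.\tag{6}$$

**Theorem 2.** *For all $N\ge1$ and $\varepsilon>0$ we have $G_N(\varepsilon)\le e^{3N+4}M_0$. Moreover,*
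$$G_1(\varepsilon)\le M_0+\varepsilon,\qquad G_2(\varepsilon)\le M_0+(2\pi+1)\varepsilon.$$

**Proof.** It suffices to bound $\Lambda$ in the situation of Proposition 1. By (6), the map $M\mapsto\omega_M$ is injective. For $N=1$ this is impossible, so the case $\Lambda>M_0$ does not occur.

For $N=2$, divide the circle into $k$ equal arcs. By (6), the levels $M$ for which $\omega_M$ lies in a given arc form a set of diameter at most $2\pi^2\Lambda/k^2+2\pi\varepsilon/k$. Summing over the arcs and letting $k\to\infty$, we get $\Lambda-M_0\le2\pi\varepsilon$.

For general $N$, put $\ell=\log(\Lambda/M_0)$ and $w(s)=\omega_{M_0e^s}$ for almost all $s\in(0,\ell)$. By (4),
$$c(s,s'):=\langle w(s),w(s')\rangle\le e^{-|s-s'|}+2e^{-\max\{s,s'\}}.$$
Integration over $(0,\ell)^2$ gives
$$\iint c_+\le2\ell+4,\qquad\iint c_+^2\le\ell+6.$$
Since $\iint c=\|\int w\|^2\ge0$ and $|c|\le1$, we also have $\iint c_-^2\le\iint c_-\le\iint c_+$. The symmetric $N\times N$ matrix $B=\int_0^\ell w\otimes w\,ds$ therefore satisfies
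$$\ell^2=(\operatorname{tr}B)^2\le N\operatorname{tr}B^2=N\iint c^2\le N(3\ell+10).$$
Hence $\ell\le3N+10/3$, and $\Lambda+\varepsilon\le(e^\ell+1)M_0\le e^{3N+4}M_0$ ∎

Dimension three is critical. Comparing areas in the next lemma gives only $R^2\ge cn$, which would not even show that $G_3(\varepsilon)\to1$. The isoperimetric inequality, applied at every scale, supplies two logarithms.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. If $n\ge2$ and the points $z_0,\dots,z_{n-1}$ of a sphere $\Sigma\subset\mathbb R^3$ of radius $R$ satisfy $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then $R^2\ge cn\log^2n$.*

**Proof.** For $y\in\Sigma$ put
$$d(y)=\min_i\|y-z_i\|,\qquad g(y)=\min_i\big(i+2\|y-z_i\|^2\big).$$
Let $k$ attain the first minimum, let $i$ attain the second, and put $r=\|y-z_i\|$. Then
$$2r^2-2d^2\le k-i\le\|z_k-z_i\|^2\le(r+d)^2,$$
so $r\le3d$. Consequently,
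$$\|\nabla d\|\le1,\qquad\|\nabla g\|\le12d\qquad\text{a.e. on }\Sigma.\tag{7}$$
On the cap $\|y-z_k\|<1/4$, whose area is $\pi/16$, the inequality $r\le3d$ forces $i=k$. Thus $g\in[k,k+1)$ on this cap.

Let $h\ge0$ be the largest integer with $2\cdot4^h\le n$. One of the intervals $[0,4^h)$ and $[4^h,2\cdot4^h)$, call it $J_0$, satisfies $|\{g\in J_0\}|\le\frac12|\Sigma|$. For $0\le j\le h$ define
$$m_j=4^{-j}\min_J\big|\{g\in J,\ d\le2^j\}\big|,$$
where $J$ runs over the intervals $[a,a+4^j)\subset J_0$ with $a$ an integer. We have just seen that $m_0\ge\pi/16$.

Fix such an interval $J$ and an index $0\le i<j$. Split $J$ into $4^{j-i-1}$ half-open intervals $K$ of length $4^{i+1}$. For each $K$, let $I$ be its second quarter and put
$$v=\big(1-4^{-i}\operatorname{dist}(g,I)\big)_+\cdot\min\big\{1,(2-2^{-i}d)_+\big\}.$$
This function equals $1$ on $\{g\in I,\ d\le2^i\}$ and vanishes outside $\{g\in K,\ d\le2^{i+1}\}$. Its second factor varies only where $d\ge2^i$, so (7) gives $\|\nabla v\|\le13\cdot4^{-i}d$. By (3),
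$$2^i\sqrt{m_i}\le13\cdot4^{-i}\int_{\{g\in K,\ d\le2^{i+1}\}}d.$$
Summing over $K$, we obtain
$$4^j\sqrt{m_i}\le52\int_{\{g\in J,\ d\le2^{i+1}\}}2^{-i}d.$$

At each point, the numbers $2^{-i}d$ that do not exceed $2$ have sum at most $4$. Summing over $i<j$ and minimizing over $J$ therefore gives
$$\sum_{i=0}^{j-1}\sqrt{m_i}\le208\,m_j\qquad(1\le j\le h).$$
Since $\sum_{i<j}(i+1)\ge(j+1)^2/4$ for $j\ge1$, induction yields $m_j\ge(j+1)^2/832^2$. Hence
$$4\pi R^2\ge4^hm_h\ge4^h(h+1)^2/832^2.$$
As $n<8\cdot4^h$, the lemma follows ∎

**Theorem 4.** *There is an absolute constant $C$ such that $G_3(\varepsilon)\le1+C/\log^2(1/\varepsilon)$ for all sufficiently small $\varepsilon>0$.*

**Proof.** Let $\varepsilon<1$ and consider the situation of Proposition 1, with $M_0=1$. Put $H=\min\{\Lambda,2\}-1$ and $n=\lfloor H/(2\varepsilon)\rfloor$. If $n\le\varepsilon^{-1/2}$, then $H\le4\sqrt\varepsilon$.

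Otherwise choose levels
$$a_i\in E\cap\big(1+2i\varepsilon,\ 1+(2i+1)\varepsilon\big)\qquad(0\le i<n).$$
For $i<j$ and $\theta=\|\omega_{a_i}-\omega_{a_j}\|$, inequality (6) gives
$$(j-i)\varepsilon\le\theta^2+\varepsilon\theta\le2\theta^2+\varepsilon^2/4.$$
Thus $\theta^2\ge(j-i)\varepsilon/4$. Lemma 3, applied to the points $2\varepsilon^{-1/2}\omega_{a_i}$, gives $cn\log^2n\le4/\varepsilon$. Therefore
$$H\le4\varepsilon n\le\frac{64}{c\log^2(1/\varepsilon)}.$$

In both cases $H<1$ for small $\varepsilon$. Then $\|\dot x(T)\|=1+H+\varepsilon$, and the assertion follows ∎

**Remark 1.** Lemma 3 is a quantitative relative of the Sard-type theorems in [4, 6, 9]. The trace inequality in the proof of Theorem 2 is a standard tool for counting nearly orthogonal vectors.

**Remark 2.** No bound of this kind is uniform over all maximal monotone operators, even in the plane. Identify $\mathbb R^2$ with $\mathbb C$ and take $A(x)=i\kappa x$, $x_0=0$ and $u(t)=-\varepsilon e^{-i\kappa t}$. Then $x(t)=\varepsilon te^{-i\kappa t}$ has speed at least $\varepsilon\kappa t$, and $\kappa>0$ is arbitrary.

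## 4. Three constructions

In this section $b=1$, and all potentials are finite and sublinear, so that H(A) holds. The idea is that a state approaching the origin can change its direction at almost no cost. It can therefore move through any connected set of directions along which the subgradient is almost radial.

For a finite sublinear $\varphi$, consider the open set
$$\Omega_\varepsilon(\varphi)=\big\{z\in\mathbb R^N:\ \|p-z\|<\varepsilon\text{ for all }p\in\partial\varphi(z)\big\}.$$

**Lemma 5.** *Let $z^-$ and $z^+$ lie in a connected subset of $\Omega_\varepsilon(\varphi)$. Then there is a control satisfying* H(u) *for which the solution of* (1) *with $x_0=z^-$ has velocity $-z^+$ on some interval $(t_1,1)$ with $t_1<1$.*

**Proof.** Components of open sets are open, so there is a $C^1$ path $z:[0,1]\to\Omega_\varepsilon(\varphi)$ from $z^-$ to $z^+$. By compactness and upper semicontinuity, there is $\varepsilon'<\varepsilon$ such that $\|A^0(z(s))-z(s)\|\le\varepsilon'$ for all $s$. Choose $\eta>0$ with $\eta\|\dot z\|_\infty\le\varepsilon-\varepsilon'$, and define
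$$s(t)=\min\Big\{1,\ \eta\log\frac1{1-t}\Big\},\qquad x(t)=(1-t)z(s(t)),\qquad x(1)=0.$$
Then $x$ is Lipschitz and $\|\dot x(t)+z(s(t))\|\le\varepsilon-\varepsilon'$ a.e. By homogeneity, $A^0(x(t))=A^0(z(s(t)))$ for $t<1$. So $u=-\dot x-A^0(x)$ satisfies H(u), and $x$ solves (1). For $1-e^{-1/\eta}<t<1$ we have $\dot x(t)=-z^+$ ∎

The first construction shows that the planar constant in Theorem 2 cannot be lowered.

**Theorem 6.** *As $\varepsilon\downarrow0$, we have $G_2(\varepsilon)=1+(2\pi+1)\varepsilon+o(\varepsilon)$.*

**Proof.** Fix $\eta\in(0,1)$ and put $\Theta=2\pi-\eta/2$. Choose a smooth $2\pi$-periodic function $H$ with
$$H(0)=H'(0)=H'(\Theta)=0,\qquad H(\Theta)=2\pi-\eta,\qquad|H'|<1\text{ on }[0,\Theta].$$
For small $\varepsilon$, the function $h=1+\varepsilon H$ satisfies $h>0$ and $h+h''>0$. Hence $\varphi(re^{i\theta})=rh(\theta)$ is sublinear, with gradient $(h(\theta)+ih'(\theta))e^{i\theta}$ for $r>0$.

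The set $\Omega_\varepsilon(\varphi)$ contains the arc $\{h(\theta)e^{i\theta}:0\le\theta\le\Theta\}$. It also contains the radial segment from the end of this arc to
$$z^+=\big(h(\Theta)+(1-\eta)\varepsilon\big)e^{i\Theta}.$$
At $z^-=1$ the gradient has norm $1$. Lemma 5 gives $G_2(\varepsilon)\ge1+(2\pi+1-2\eta)\varepsilon$ for small $\varepsilon$. Since $\eta$ is arbitrary, Theorem 2 completes the proof ∎

The other two constructions use the following notion.

**Definition.** Let $\ell>0$ and $0\le\delta\le1$. An *$(\ell,\delta)$-continuum in dimension $N$* is a compact connected set $K\subset S^{N-1}\times[0,\ell]$ that meets both $S^{N-1}\times\{0\}$ and $S^{N-1}\times\{\ell\}$ and satisfies
$$\langle\omega,\omega'\rangle\le\big(1-2|\lambda-\lambda'|+\delta\big)_+\qquad\text{for all }(\omega,\lambda),(\omega',\lambda')\in K.\tag{8}$$

**Lemma 7.** *Let $K$ be an $(\ell,\delta)$-continuum, $Z=\{e^\lambda\omega:(\omega,\lambda)\in K\}$ and $\varphi=\sigma(\cdot,Z)$. Then $\|p-z\|\le3e^\ell\sqrt\delta$ for all $z\in Z$ and $p\in\partial\varphi(z)$.*

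**Proof.** Let $z=e^\lambda\omega$. It suffices to consider a maximizer $p=e^{\lambda'}\omega'$ of $\langle\cdot,z\rangle$ on $Z$. Put $\Delta=\lambda'-\lambda$. From $\langle p,z\rangle\ge\|z\|^2$ we get $\langle\omega,\omega'\rangle\ge e^{-\Delta}>0$. Hence $\Delta\ge0$, and (8) gives
$$1-\Delta\le\langle\omega,\omega'\rangle\le1-2\Delta+\delta.$$
Thus $\Delta\le\delta$ and $\|\omega-\omega'\|^2\le2\delta$. It follows that $\|p-z\|\le e^\ell(\delta+\sqrt{2\delta})\le3e^\ell\sqrt\delta$ ∎

**Lemma 8.** *For every integer $L\ge1$ there are a $\big(\frac1{2L^2},4^{1-L}\big)$-continuum in dimension $3$ and a $\big(\frac1{35},4^{1-L}\big)$-continuum in dimension $4$.*

**Proof.** Let $D\in\{2,3\}$. We draw the Hilbert polygon on an unevenly spaced grid in $\mathbb R^D$ and lift it to $S^D$.

For $1\le a<2^L$, let $2^{k(a)}$ be the denominator of $a/2^L$ in lowest terms. Choose real numbers $\xi_0<\dots<\xi_{2^L-1}$ with
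$$\xi_a-\xi_{a-1}=2^{-Dk(a)/2},\qquad\xi_0=-\xi_{2^L-1}.$$
The width of this grid is
$$W=\sum_{k=1}^L2^{k-1}2^{-Dk/2}.$$
So $W=L/2$ if $D=2$, and $W<(1+\sqrt2)/2$ if $D=3$.

Let $n=2^{DL}$, and let $v_0,\dots,v_{n-1}$ be the Hilbert ordering of $\{0,\dots,2^L-1\}^D$. Obtain $y_i\in\mathbb R^D$ from $v_i$ by replacing each coordinate $a$ by $\xi_a$. Let $y:[0,1]\to\mathbb R^D$ be the piecewise affine path with $y(t_i)=y_i$, where $t_i=i/(n-1)$.

`Claim`: *For all $s,t\in[0,1]$,*
$$|s-t|\le2^D\|y(s)-y(t)\|^2+\frac2{n-1}.\tag{9}$$

For $i\ne j$, let $k\ge1$ be the least integer such that $v_i$ and $v_j$ lie in different dyadic blocks of side $2^{L-k}$. They share a block of side $2^{L-k+1}$, so
$$|t_i-t_j|\le\frac{2^{D(L-k+1)}-1}{n-1}\le2^{-D(k-1)}.$$
In some coordinate their values $a'<a''$ satisfy $a'<a\le a''$ for a multiple $a$ of $2^{L-k}$. Since $k(a)\le k$, we get $\|y_i-y_j\|^2\ge2^{-Dk}$. Thus $|t_i-t_j|\le2^D\|y_i-y_j\|^2$.

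Each segment of the path is an edge of the rectangular grid. Minimizing coordinate by coordinate shows that the distance between two such edges is attained at a pair of endpoints. Passing to these endpoints changes each of $s$ and $t$ by at most $1/(n-1)$. This proves the claim.

Put $R=W\sqrt D/2$, so that $\|y\|\le R$, and define
$$\omega(t)=\Big(y(t)/R,\ \sqrt{1-\|y(t)\|^2/R^2}\Big)\in S^D.$$
If $0<\ell\le1/(2^DDW^2)$, then (9) gives
$$1-\langle\omega(s),\omega(t)\rangle\ge\frac{\|y(s)-y(t)\|^2}{2R^2}\ge2\ell|s-t|-\frac{4\ell}{n-1}.$$
We may take $\ell=1/(2L^2)$ for $D=2$. For $D=3$ we may take $\ell=1/35$, because $6(1+\sqrt2)^2<35$. In both cases $4\ell/(n-1)\le4^{1-L}$. So $K=\{(\omega(t),\ell t):0\le t\le1\}$ has the required properties ∎

**Theorem 9.** *If $0<\varepsilon\le1$ and $L=\lceil\log_2(10/\varepsilon)\rceil$, then*
$$G_3(\varepsilon)\ge\frac{e^{1/(2L^2)}}{1+\varepsilon}.$$

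**Proof.** Apply Lemma 7 to the continuum in dimension $3$ from Lemma 8, with $\ell=1/(2L^2)$. Since
$$3e^\ell2^{1-L}<10\cdot2^{-L}\le\varepsilon,$$
the connected set $Z$ lies in $\Omega_\varepsilon(\varphi)$. It contains points $z^-$ and $z^+$ of norms $1$ and $e^\ell$, and $\|A^0(z^-)\|\le1+\varepsilon$. Lemma 5 produces a state that starts at $z^-$ and reaches the speed $e^\ell$. Dividing $x$, $u$ and $\varphi$ by $1+\varepsilon$ preserves (1) and gives data satisfying H($\varphi$) and H(u) ∎

In dimension four, the value of $\ell$ in Lemma 8 does not depend on $L$. We can therefore pass to the limit and obtain one system that works for every $\varepsilon$.

**Theorem 10.** *Let $N\ge4$ and $\gamma_N=e^{\lfloor N/4\rfloor/35}$. There are a sublinear function $\varphi:\mathbb R^N\to\mathbb R$ and a unit vector $x_0$, with $\partial\varphi(x_0)=\{x_0\}$, such that:*

(i) *The uncontrolled solution of* (1) *is $x(t)=(1-t)x_0$, which has speed $1$.*

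(ii) *For every $\varepsilon>0$ there is a control with $\|u\|_{L^\infty}\le\varepsilon$ whose state has speed $\gamma_N$ on an interval of positive length.*

*Consequently, $G_N(\varepsilon)\ge\gamma_N\max\{1,\varepsilon\}$ for all $\varepsilon>0$.*

**Proof.** Put $\ell=1/35$ and $k=\lfloor N/4\rfloor$. Letting $L\to\infty$ along a subsequence in Lemma 8, we obtain as a Hausdorff limit an $(\ell,0)$-continuum $K$ in dimension $4$. Fix points $(\omega^-,0)$ and $(\omega^+,\ell)$ in $K$.

Let $\iota_1,\dots,\iota_k$ be linear isometries of $\mathbb R^4$ onto mutually orthogonal subspaces of $\mathbb R^N$. Let $K^*$ be the union of the copies
$$\big\{(\iota_j\omega,\ (j-1)\ell+\lambda):(\omega,\lambda)\in K\big\}\qquad(1\le j\le k)$$
and the connecting arcs
$$\big\{(\cos\theta\,\iota_j\omega^++\sin\theta\,\iota_{j+1}\omega^-,\ j\ell):0\le\theta\le\pi/2\big\}\qquad(1\le j<k).$$
This set is compact and connected.

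We check (8) for $K^*$ with $\delta=0$. For two points on the same connecting arc, the right-hand side is $1$. For any other pair, at most one of the $k$ subspaces contributes to the inner product. If none does, (8) is clear. If the $j$-th does, the two components in it are $\alpha\iota_j\omega$ and $\alpha'\iota_j\omega'$, where $\alpha,\alpha'\in[0,1]$, the points $(\omega,\lambda)$ and $(\omega',\lambda')$ belong to $K$, and the two heights are $(j-1)\ell+\lambda$ and $(j-1)\ell+\lambda'$. The inner product is then at most
$$\langle\omega,\omega'\rangle_+\le(1-2|\lambda-\lambda'|)_+ .$$
Thus $K^*$ is a $(k\ell,0)$-continuum in dimension $N$.

Let $Z$ and $\varphi$ be associated with $K^*$ as in Lemma 7. Then $\partial\varphi(z)=\{z\}$ for every $z\in Z$, so $Z\subset\Omega_\varepsilon(\varphi)$ for every $\varepsilon>0$. The connected set $Z$ contains a point $x_0$ of norm $1$ and a point of norm $\gamma_N$. Homogeneity gives (i), and Lemma 5 gives (ii). In particular, $G_N(\varepsilon)\ge\gamma_N$.

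Finally, take a state from (ii) whose control is bounded by $\eta>0$. It also solves (1) with the sublinear potential $\varphi-\langle x_0,\cdot\rangle$ and the control $u+x_0$. The initial slope is now zero and the control is bounded by $1+\eta$. Multiply the state, potential and control by $\varepsilon/(1+\eta)$ and let $\eta\downarrow0$. This gives $G_N(\varepsilon)\ge\varepsilon\gamma_N$ ∎

**Remark 3.** Opening gaps in a space-filling curve is an old device; see Osgood [11], Whitney [16], and Besicovitch and Schoenberg [4]. For $N=4$, the convex hull of $Z$ is closely related to Kuiper's example [9]. Lemma 5 is related to the known link between chain recurrence of gradient flows and the failure of Sard's theorem (see Hurley [8]). Here homogeneity compresses a long motion of the direction into a bounded time interval.

**Remark 4.** Theorem 10 has no linear counterpart. If $\varphi(x)=\frac12\langle Qx,x\rangle$ with $Q$ symmetric and positive semidefinite, then
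$$Qx(t)=e^{-tQ}Qx_0-\int_0^tQe^{-(t-s)Q}u(s)\,ds.$$
In an orthonormal eigenbasis, each coordinate of the integral has absolute value at most $\varepsilon$. So under H($\varphi$) and H(u) the speed is at most $1+(\sqrt N+1)\varepsilon$.

## 5. Consequences for optimal states

We return to the problem of [13]:
$$\left.\begin{aligned}&J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf\\&-\dot x(t)\in\partial\varphi(x(t))+f(t,x(t),u(t))\ \text{ a.e. on }[0,b]\\&x(0)=x_0,\quad u(t)\in U(t,x(t))\ \text{ a.e. on }[0,b]\end{aligned}\right\}\tag{10}$$
By a *relaxed state* we mean a solution in which the control term is replaced by a measurable selection of $\overline{\operatorname{conv}}f(t,x(t),U(t,x(t)))$. This includes the states of the three relaxed problems in [13: Section 4].

**Proposition 11.** *Assume* H($\varphi$), *and let $\|f(t,x,u)\|\le\varepsilon$ whenever $u\in U(t,x)$. Then every original or relaxed state of* (10) *is Lipschitz with constant $G_N(\varepsilon)$. No smaller constant works for all such problems, even if we consider only optimal states, convex potentials of class $C^1$, and data of the form*
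$$U=\{u\in\mathbb R^N:\|u\|\le\varepsilon\},\qquad f(t,x,u)=u,\qquad L(t,x,u)=\|x-y(t)\|^2\tag{11}$$
*with $y$ Lipschitz.*

**Proof.** Every original or relaxed state solves (1) with a control satisfying H(u). This gives the first assertion.

Let $G<G_N(\varepsilon)$, and choose a solution of (1), with data satisfying H($\varphi$) and H(u), that is not $G$-Lipschitz. Replace $\varphi$ by $\varphi_\mu$, which preserves H($\varphi$). Uniform limits of $G$-Lipschitz functions are $G$-Lipschitz, so for small $\mu$ the new solution $y$ is not $G$-Lipschitz either. It is Lipschitz by Theorem 2. For the potential $\varphi_\mu$ and the data (11), the state $y$ is admissible and has cost zero. It is therefore the unique optimal state of both the original and the relaxed problem ∎

The problems used in this proof satisfy H(A) and all the other hypotheses of [13: Sections 3 and 4]. In dimension one, $\varphi(x)=x$ and $u\equiv\varepsilon$ give the speed $1+\varepsilon$. Together with Theorems 2, 4, 6, 9 and 10, this yields our main result.

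**Theorem 12.** *The number $G_N(\varepsilon)$ is the best Lipschitz constant for the optimal states of problems* (10) *that satisfy* H($\varphi$) *and $\|f\|\le\varepsilon$. There are absolute constants $c,C,\varepsilon_0>0$ such that*
$$\begin{aligned}
&G_1(\varepsilon)=1+\varepsilon&&(0<\varepsilon\le1),\\
&G_2(\varepsilon)=1+(2\pi+1)\varepsilon+o(\varepsilon)&&(\varepsilon\downarrow0),\\
&\frac c{\log^2(1/\varepsilon)}\le G_3(\varepsilon)-1\le\frac C{\log^2(1/\varepsilon)}&&(0<\varepsilon\le\varepsilon_0),\\
&e^{\lfloor N/4\rfloor/35}\le\frac{G_N(\varepsilon)}{\max\{1,\varepsilon\}}\le e^{3N+4}&&(N\ge4,\ \varepsilon>0).
\end{aligned}$$
*In particular, $\lim_{\varepsilon\downarrow0}G_N(\varepsilon)=1$ if and only if $N\le3$.*

**Remark 5.** For gradient systems with $x_0\in D(\partial\varphi)$ and a bounded control term, the velocity estimate of [13] can thus be made to depend on the potential only through its initial slope. Any such estimate must lose a factor exponential in $N$, however small the control is. We have not determined the optimal base of this exponential or the optimal constants in dimension three.
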